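# How the Covariate Index Depends on the Response Index in Double Index Models

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** The double single index model requires one linear combination of a multivariate response to depend on the covariates through a single index. We ask what happens when every combination has such an index, possibly a different one. Throughout, the covariate density is locally bounded away from zero on the whole space, and the response has local exponential moments. We show that either one index serves all combinations, or the covariate index is a linear function of the response index and each link is a linear regression with a random slope. We then consider $p$ covariates, $q$ responses and at most $d$ indices per combination. The central subspace of a generic combination is spanned by linear functions of that combination whenever $d\le3$ or $q=2$. This is sharp: for all $q\ge3$ and $4\le d<p$, a conditionally normal model built from quaternions violates the conclusion. We also show that one random projection of the response has the full central subspace if the conditional second moment grows subquadratically.

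*Key words:* biquadratic forms, central subspace, identifiability, projective resampling, random coefficients, single index models

## 1. Introduction

When many responses are recorded together with many covariates, it is common to summarize each set by linear combinations. Canonical correlation analysis (Hotelling, 1936) and reduced rank regression (Anderson, 1951) relate the summaries linearly. The semiparametric method of Xia (2008) allows a nonlinear mean, and sufficient dimension reduction leaves the whole conditional law unspecified.

Specifically, let $X\in\mathbb R^p$ and $Y\in\mathbb R^q$ with $p,q\ge2$. The double single index (DSI) model of Chen & Ma (2017) postulates that

$$\alpha^TY\perp\!\!\!\perp X\mid\beta^TX\tag{1}$$

for one locally unique pair of directions. They obtain it by weakening the dimension reduction model in which one $\beta$ serves every $\alpha$. Between these two models lies a third, in which every $\alpha$ has its own $\beta$. The linear model $Y=C^TX+\varepsilon$ with independent error is an example, with $\beta=C\alpha$. Are there other examples, and can $\beta$ be a nonlinear function of $\alpha$? These are the distributions for which the uniqueness of the response index fails most completely.

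More generally, let $S(\alpha)$ be the central subspace of $\alpha^TY$ given $X$. This is the smallest subspace such that the projection of $X$ on it can replace $\beta^TX$ in (1). Projective resampling (Li *et al.*, 2008) recovers the central subspace $\mathcal S_{Y|X}$ of $Y$ by pooling the $S(\alpha)$; see also the review of Dong *et al.* (2022). We have not found a study of how $S(\alpha)$ varies with $\alpha$.

For covariates with full support and responses with local exponential moments, we find that it varies linearly, although no linearity is assumed. This holds for up to three indices, and for any number of indices when $q=2$. It can fail in all other nontrivial dimensions.

The closest earlier results are algebraic. A normal model with $\operatorname{var}(\alpha^TY\mid X=x)=\|\alpha\|^2+B(\alpha,x)$, where $B$ is a nonnegative biquadratic form, has a linear $S(\alpha)$ if $B$ is a sum of squares. Such a representation exists when $q=2$ (Calderón, 1973), and when $p=q=3$ and $B$ has infinitely many projective zeros (Quarez, 2015). It does not exist in general (Choi, 1975). Our positive results concern arbitrary conditional laws, and for $d\le3$ they allow arbitrary $p$ and $q$.

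Our counterexample restricts the quaternionic Cauchy–Schwarz form, which is known not to be a sum of squares (Ge & Tang, 2023). Timorin (2003) found a similar change between dimensions three and four for maps taking lines to circles, and the proof of our Lemma 4 is close in spirit to his divisibility arguments. The use of moment polynomials to handle a random projection appears in Cuesta-Albertos *et al.* (2007).

## 2. Methodology

We work under two conditions.

**C1.** $X$ has a density that is bounded away from zero on each compact subset of $\mathbb R^p$.

**C2.** For each compact $K$ there is $c>0$ with $E\{e^{c\|Y\|}1(X\in K)\}<\infty$.

Normal covariates satisfy C1. Bounded responses satisfy C2, as do conditionally normal responses with continuous mean and covariance. No smoothness of the regression is required.

Under these conditions $S(\alpha)$ exists. Its dimension takes its maximum value $d$ outside a proper algebraic set of $\alpha$ (supplement A.1). We begin with the DSI model itself.

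**Theorem 1.** *Assume C1 and C2. Suppose that (1) holds for a set of $\alpha$ of positive Lebesgue measure, with $\beta$ allowed to depend on $\alpha$. Then exactly one of the following is true.*

*(a) $Y\perp\!\!\!\perp X\mid\beta^TX$ for a single $\beta$.*

*(b) There is a $p\times q$ matrix $C$ of rank at least two, and for each $\alpha$ a random pair $(\varepsilon_\alpha,Z_\alpha)$, such that for almost every $x$*

$$\alpha^TY\mid X=x\ \sim\ \varepsilon_\alpha+Z_\alpha\,(C\alpha)^Tx.\tag{2}$$

*The law of $Z_\alpha$ does not depend on $\alpha$ and is not concentrated at zero.*

*In either case (1) holds for every $\alpha$. In case (b), $C$ is unique up to scale. With $\mu=E(Z_\alpha)$ and $\sigma^2=\operatorname{var}(Z_\alpha)$, there are vectors $a,c$ and a matrix $\Sigma$ such that*

$$E(Y\mid x)=a+\mu C^Tx,\qquad \operatorname{cov}(Y\mid x)=\Sigma+C^Txc^T+cx^TC+\sigma^2C^Txx^TC.$$

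Theorem 1 derives the coefficient matrix of reduced rank regression from conditional independence. If the conditional covariance is bounded in case (b), then $Z_\alpha=\mu$, and $Y-\mu C^TX$ is independent of $X$. Outside cases (a) and (b), the response indices of the DSI model lie in a proper algebraic set.

We now allow several indices. Call $S$ *linear* if there are matrices $C_1,\dots,C_d$ with

$$S(\alpha)=\operatorname{span}(C_1\alpha,\dots,C_d\alpha)\quad\text{for almost every }\alpha.$$

Equivalently, $S$ agrees almost everywhere with the family of central subspaces of the model $Y=\sum_iZ_iC_i^TX+\varepsilon$, where $(Z_1,\dots,Z_d,\varepsilon)$ is standard normal and independent of $X$. A constant family is linear, since a fixed vector $s$ can be replaced by $\alpha_1s$.

**Theorem 2.** *Assume C1 and C2. If $d\le3$ or $q=2$, then $S$ is linear.*

**Theorem 3.** *Let $q\ge3$ and $4\le d<p$, and let $X$ satisfy C1. There is a conditionally normal $Y$ satisfying C2 for which $\max_\alpha\dim S(\alpha)=d$ and $S$ is not linear.*

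When $d=p$, the family is constant almost everywhere. The two theorems therefore decide, for every $(p,q,d)$, whether C1 and C2 force linearity. The threshold comes from a fact about skew-symmetric matrices: a nonzero complex one can have square zero only in dimension four or more.

The same tools show when pooling over projections is unnecessary at the population level.

**Theorem 4.** *Assume C1 and C2. If $E(\|Y\|^2\mid X=x)=o(\|x\|^2)$ as $\|x\|\to\infty$, then $S(\alpha)=\mathcal S_{Y|X}$ for almost every $\alpha$.*

This covers all bounded responses. The linear model shows that $o$ cannot be replaced by $O$.

## 3. Examples

### 3.1. A nonlinear family

Take $p=5$ and $q=3$, and form the quaternions

$$\xi_1=x_1+x_2\mathbf i+x_3\mathbf j+x_4\mathbf k,\qquad \xi_2=x_2+x_3\mathbf i+x_4\mathbf j+x_5\mathbf k,$$

$$a_1=\alpha_1+\alpha_3\mathbf i,\qquad a_2=\alpha_2+\alpha_3\mathbf j.$$

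Let $Y$ given $X=x$ be centred normal with $\operatorname{var}(\alpha^TY\mid x)=\|\alpha\|^2+B(\alpha,x)$, where

$$B(\alpha,x)=(|a_1|^2+|a_2|^2)(|\xi_1|^2+|\xi_2|^2)-|\xi_1\bar a_1+\xi_2\bar a_2|^2.\tag{3}$$

Every combination of responses needs at most four of the five covariate directions. Yet no nonzero matrix $C$ has $C\alpha\in S(\alpha)$ for almost all $\alpha$ (supplement A.5).

### 3.2. The scope of Theorem 1

The pairs in (2) need not come from one joint law. Let $p=q$ and $Y=(I+XX^T)^{1/2}U$, with $U$ uniform on the unit sphere and independent of $X$. Given $x$, the variable $\alpha^TY$ has the law of $\{\|\alpha\|^2+(\alpha^Tx)^2\}^{1/2}U_1$, so case (b) holds with $C=I$. Suppose that $Y\mid x\sim\varepsilon+Zx$ for a single $(\varepsilon,Z)$. Its characteristic function shows that $(\varepsilon,Z)$ is spherical in $\mathbb R^{q+1}$, with $\varepsilon\sim U$. This is impossible, because a $q$-dimensional marginal of such a law gives no mass to the unit sphere.

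Condition C1 cannot be dropped. Let $X$ be uniform on the unit disc, and let $Y\in\mathbb R^2$ be conditionally centred normal with

$$\operatorname{var}(\alpha^TY\mid x)=2\|\alpha\|^2+(\alpha_1^2-\alpha_2^2)x_1+2\alpha_1\alpha_2x_2.$$

Then (1) holds for every $\alpha$, with the quadratic index $\beta=(\alpha_1^2-\alpha_2^2,\,2\alpha_1\alpha_2)^T$.

Condition C2 cannot be dropped either. Let $p=q=2$, and let $f_0$ be the bivariate Cauchy density. Let $h_1,h_2$ have nonzero, real, even, smooth Fourier transforms, compactly supported in $\{|t_1|>|t_2|\}$ and $\{|t_2|>|t_1|\}$ respectively. For small $\delta>0$,

$$f(y\mid x)=f_0(y)+\delta\{h_1(y)\sin x_1+h_2(y)\sin x_2\}$$

is a density. Every $\alpha$ has index $x_1$ or $x_2$, and each of the two is needed on an open set of $\alpha$.

## 4. Discussion

The central subspaces of all projections of $Y$ might appear to form an infinite-dimensional object. Under C1 and C2, with $d\le3$ or $q=2$, they are described almost everywhere by $d$ matrices. This suggests estimating those matrices jointly instead of fitting one projection at a time. Our results concern the population only, and we have not studied such estimators.

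Full support is essential. It holds for the normal design simulated by Chen & Ma (2017), but not under their condition that the index density be bounded away from zero. It also remains to describe the nonlinear families that occur for $d\ge4$. We do not know whether all of them arise from biquadratic variance models.

## Supporting information

### A.1. Moment tensors and three lemmas

Fix a regular conditional distribution, and put $m_k(\alpha,x)=E\{(\alpha^TY)^k\mid X=x\}$. By C1 and C2, this is a form of degree $k$ in $\alpha$ with locally Lebesgue integrable coefficients. For almost every $x$, the conditional law has an exponential moment and is determined by its moments. For smooth compactly supported $\psi$, define

$$T_{k,j}(\alpha)=(-1)^j\int m_k(\alpha,x)\nabla^j\psi(x)\,dx.$$

We suppress $\psi$, which ranges over all such functions. The entries of this symmetric tensor are forms of degree $k$. Write $T[y]$ for the value of a tensor $T$ at $(y,\dots,y)$.

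A vector is orthogonal to all $T_{k,1}(\alpha)$ exactly when translations along it preserve, almost everywhere, the conditional moments of $\alpha^TY$, and hence its conditional law. Thus $S(\alpha)$ exists and is spanned by the $T_{k,1}(\alpha)$. Also, $T_{k,j}(\alpha)\in S(\alpha)^{\otimes j}$.

Call $\alpha$ *regular* if $\dim S(\alpha)=d$. Regular points are *generic*, meaning that they fill the complement of a proper algebraic set. Using mixed moments, we see that $\mathcal S_{Y|X}$ is spanned by the $S(\alpha)$ with $\alpha$ regular. A *section* is a vector function $\beta(\alpha)$ that lies in $S(\alpha)$ for generic $\alpha$ in its domain.

A polynomial vector is *primitive* if its entries have no common factor. Its tensor powers are then primitive. We often use the fact that a rational function whose product with a primitive vector is polynomial must itself be polynomial.

Take the exterior product of $d$ generically independent vectors $T_{k,1}$ and remove the common factor. This gives a primitive homogeneous vector $\omega(\alpha)$, of some degree $b$. It is nonzero and represents $S(\alpha)$ at every regular point.

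**Lemma 1.** *Fix $\alpha$, $y$ and $\theta<1$. If $T_{k,j}(\alpha)[y]=0$ whenever $j>\theta k$, then $y\perp S(\alpha)$.*

*Proof.* On almost every line parallel to $y$, each $m_k(\alpha,\cdot)$ agrees almost everywhere with a polynomial $\pi_k$ of degree at most $\theta k$. The moment inequalities give

$$0\le\pi_2^k\le\pi_{2k},\qquad \pi_{2k}^2\le\pi_{2k-2}\pi_{2k+2},\qquad \pi_k^2\le\pi_{2k}.$$

If $\pi_2\equiv0$, all moments vanish. Otherwise the degrees $\delta_k$ of $\pi_{2k}$ form a convex sequence of even nonnegative integers with $\delta_0=0$. One positive increment would give $\delta_k\ge2k-O(1)$, contradicting $\delta_k\le2\theta k$. So the even moments are constant along the line. The odd ones are bounded polynomials, and so are constant too. ∎

**Lemma 2.** *Let $\alpha_0$ be regular and $w\in\mathbb R^q$. There are polynomial vectors $u_1(t),\dots,u_d(t)$, of degrees $e_i\in\{0,1\}$, that form a basis of $S(\alpha_0+tw)$ at each regular point of this line. Any polynomial $T(t)$ of degree at most $k$ with values in $S(\alpha_0+tw)^{\otimes j}$ has an expansion with polynomial coefficients*

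$$T=\sum c_{i_1\dots i_j}\,u_{i_1}\otimes\dots\otimes u_{i_j},\qquad \deg c_{i_1\dots i_j}\le k-e_{i_1}-\dots-e_{i_j}.\tag{4}$$

*For generic $w$, $u_1\wedge\dots\wedge u_d$ is a constant multiple of $\omega(\alpha_0+tw)$, and $\sum e_i=b$.*

*Proof.* Choose a polynomial basis over $\mathbb R(t)$ with the smallest sum of degrees. Such a basis is linearly independent at every complex $t$, and its leading coefficient vectors are independent (Forney, 1975). Its tensor products inherit both properties. The first property excludes poles in the coefficients of (4), and the second gives the degree bound.

Suppose that $e_1\ge2$. Choose $y$ with $y^Tu_1(0)=1$ and $y^Tu_i(0)=0$ for $i>1$. By (4), $T_{k,j}(\alpha_0)[y]=0$ for $j>k/2$. Lemma 1 gives $y\perp u_1(0)$, a contradiction.

The complex zeros of $\omega$ have codimension at least two and do not include $\alpha_0$. For generic $w$, therefore, $\omega(\alpha_0+tw)$ has degree $b$ and no complex zero. It is proportional to $u_1\wedge\dots\wedge u_d$, which also has no complex zero, so their ratio is constant. ∎

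**Lemma 3.** *Let $\alpha_0$ be regular and $v\perp S(\alpha_0)$. Suppose that, for each $s\ne0$, $t^2m_2(w,x+sv/t)\to0$ in $L^1_{\rm loc}(dx)$ as $t\to0$. Then $v^T\partial_w\beta(\alpha_0)=0$ for every smooth local section $\beta$.*

*Proof.* Choose a smooth $v(t)\perp S(\alpha_0+tw)$ with $v(0)=v$. Fix $\tau$, and put $\phi(\alpha,x)=E\{\exp(i\tau\alpha^TY)\mid x\}$. Almost everywhere,

$$\phi(\alpha_0+tw,\,x+sv/t)=\phi\big(\alpha_0+tw,\,x+s\{v-v(t)\}/t\big).$$

The right side tends to $\phi(\alpha_0,x-sv'(0))$ in $L^1_{\rm loc}$, by bounded convergence and continuity of translations. The left side differs from $\phi(\alpha_0,x+sv/t)=\phi(\alpha_0,x)$ by at most $|\tau t|\,m_2(w,x+sv/t)^{1/2}$. As $s$ and $\tau$ are arbitrary, $v'(0)\perp S(\alpha_0)$. Now differentiate $v(t)^T\beta(\alpha_0+tw)=0$. ∎

### A.2. Proofs of Theorems 1 and 4

*Proof of Theorem 1.* The hypothesis gives $d\le1$, and Lemma 2 gives $b\le d$. If $b=0$, the family is constant at regular points and (a) holds. Otherwise $\omega=C\alpha$, and primitivity gives $\operatorname{rank}C\ge2$.

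In the latter case $T_{k,j}$ is $(C\alpha)^{\otimes j}$ times a form of degree $k-j$, and it vanishes for $j>k$. So $m_k$ is almost everywhere a polynomial in $x$. Its derivative tensors at zero have the same factorization. Taylor's formula gives forms $P_k$ of degree $k$ on $\mathbb R^{q+1}$ with

$$m_k(\alpha,x)=P_k(\alpha,\alpha^TC^Tx)\tag{5}$$

for all $k$ and $\alpha$, and all $x$ outside one null set.

Fix $\alpha$. Since $\operatorname{rank}C\ge2$, there are $v$ and $w$ with $\alpha^TC^Tv=0$ and $w^TC^Tv=1$. Choose $x_n$ outside the null set with $x_n-nv\to0$. By (5),

$$E\{(s\alpha^TY+u\,w^TY/n)^k\mid X=x_n\}\to P_k(s\alpha,u).$$

Hence the conditional laws of $(\alpha^TY,w^TY/n)$ are tight, with uniformly integrable powers. A subsequential limit $(\varepsilon_\alpha,Z_\alpha)$ satisfies $E(s\varepsilon_\alpha+uZ_\alpha)^k=P_k(s\alpha,u)$. The two sides of (2) now have the same moments, and therefore the same law.

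The moments $P_k(0,1)$ of $Z_\alpha$ do not depend on $\alpha$. When $C\alpha\ne0$, using (2) at two different index values shows that $Z_\alpha$ has an exponential moment. These moments therefore determine its law. It is not zero, because $d=1$.

Whenever (b) holds, the second moment of (2) shows that $S(\alpha)=\operatorname{span}(C\alpha)$. This excludes (a) and determines $C$ up to scale. The mean and covariance formulas follow by expanding $P_1$ and $P_2-P_1^2$. ∎

*Proof of Theorem 4.* Lemma 3 applies to every regular $\alpha_0$ and all $v,w$. Derivatives of sections thus stay in $S$, so $S$ is locally constant. Being rational, it is constant on the regular set, and its value is $\mathcal S_{Y|X}$. ∎

### A.3. Biquadratic forms of rank at most three

If $b=1$, the contractions of $\omega(\alpha)$ with constant $(d-1)$-vectors are linear sections spanning $S(\alpha)$. So every family with $b\le1$ is linear.

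**Lemma 4.** *Let $\Phi(\alpha)$ be a positive semidefinite matrix of quadratic forms, of maximal rank $r\le3$. If its range $S'(\alpha)$ has no nonzero constant section, then $S'$ is linear.*

*Proof.* The family $S'$ belongs to the normal model with variance $\|\alpha\|^2+x^T\Phi(\alpha)x$, so Lemma 2 applies to it. Let $\omega'$ be its primitive vector, of degree $b'$. We need only treat $b'=r\in\{2,3\}$ and $(r,b')=(3,2)$.

Choose a regular $\alpha_0$ and coordinates with $\Phi(\alpha_0)=\operatorname{diag}(I_r,0)$. Let $w$ range over a complement of $\alpha_0$. Near $w=0$, $S'(\alpha_0+w)$ is the row space of $[I,M(w)]$, where $M=M_1+M_2+\cdots$. Write the upper left block of $\Phi(\alpha_0+w)$ as $I+A_1+A_2$. Subscripts denote degrees in $w$.

Fix a generic $w$ and expand $\Phi(\alpha_0+tw)$ as in (4). If $b'=r$, the coefficient matrix is constant and positive definite. If $(r,b')=(3,2)$, one basis vector $\kappa$ is constant, and the coefficient block of the other two is constant and positive definite. Its Schur complement is a quadratic in $t$ that is positive at zero, so it can be written as $c^2(1+\lambda t)^2+\gamma t^2$. Completing squares gives

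$$\Phi(\alpha_0+tw)=P(t)^TP(t)+\gamma t^2\kappa\kappa^T,$$

where the last term is absent if $b'=r$. The $r$ rows of $P(t)$ are affine in $t$ and span $S'(\alpha_0+tw)$ for small $t$. After an orthogonal change of rows, $P(t)=[I+t\Gamma,\,tM_1]$. Identifying $\kappa$ with its first $r$ coordinates, we obtain

$$\Gamma+\Gamma^T=A_1,\qquad \Gamma^T\Gamma+\gamma\kappa\kappa^T=A_2,\qquad M_{j+1}=-\Gamma M_j.\tag{6}$$

A vector annihilates all the $M_j(w)$ exactly when it is a constant section on the line. Their columns therefore span $\mathbb R^r$ if $b'=r$, and $\kappa^\perp$ otherwise.

Write $\Gamma=A_1/2+\Omega$ with $\Omega$ skew-symmetric. A skew-symmetric matrix that vanishes on a hyperplane is zero. So $\Omega$ is the unique skew-symmetric solution of the linear equations

$$\Omega M_j=-M_{j+1}-A_1M_j/2.$$

It is thus a rational function of $w$, homogeneous of degree one. Likewise, we may take $\kappa(w)$ to be a primitive homogeneous polynomial vector and $\gamma$ to be rational.

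If $\Omega$ is polynomial, it is linear. The rows of $[sI+\Gamma(w),M_1(w)]$ are then the required linear sections at $\alpha=s\alpha_0+w$.

Otherwise $\Omega$ has a pole of order $m\ge1$ along some real irreducible form $f$. Modulo $f$, the matrix $\Omega_0=f^m\Omega$ is nonzero and skew-symmetric, so it has rank two. A matrix of order at most three with square zero has rank at most one. Hence $\Omega_0^2\not\equiv0$. But (6) gives

$$\Omega_0^2\equiv f^{2m}\gamma\kappa\kappa^T\pmod f.$$

This rules out $b'=r$. In the remaining case it shows that $\gamma$ has a pole of order $2m$.

In that case, let $\omega'_0$ be the first coordinate of $\omega'$, scaled to equal one at $\alpha_0$. The construction of $P$ and Lemma 2 give

$$\det(I+t\Gamma)=(1+\lambda t)\,\omega'_0(\alpha_0+tw).$$

Since $\operatorname{tr}\Gamma=\operatorname{tr}A_1/2$, the coefficient of $t$ shows that $\lambda$ is polynomial in $w$. The coefficient of $t^2$ then shows that $\operatorname{tr}\Gamma^2$ is polynomial. By (6), so is

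$$\gamma\,\kappa^T\kappa=\operatorname{tr}A_2-\tfrac12\operatorname{tr}A_1^2+\operatorname{tr}\Gamma^2.$$

Therefore $f^2$ divides $\kappa^T\kappa$. If $f$ were linear, $\kappa$ would vanish on a real hyperplane, contradicting primitivity. Hence $\deg\kappa\ge\deg f\ge2$.

On the other hand, $\Omega_0M_j\equiv0$, so all columns of all the $M_j$ are parallel modulo $f$. By (6), the columns of $M_1$ and $M_2$ cannot lie in one line, since that line would contain the columns of every $M_j$. Some column of $M_1$ therefore has a nonzero cross product with a column of $M_1$ or $M_2$. This product has degree at most three, is a polynomial multiple of $\kappa$, and is divisible by $f$. Thus $\deg\kappa+\deg f\le3$, a contradiction. ∎

### A.4. Proof of Theorem 2

If $q=2$, homogenize the basis in Lemma 2. Assume from now on that $q\ge3$ and $d\le3$.

**Step 1. Removing constant sections.** Let $S_0$ be the space of constant sections. Generically $S=S_0\oplus(S\cap S_0^\perp)$, so it suffices to treat the second summand. We differentiate in $x$ only along $S_0^\perp$ and take all covariate directions in $S_0^\perp$. This replaces $S$ and the $T_{k,j}$ by their projections, and the proofs of Lemmas 1–3 are unchanged.

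Keeping the same symbols, we may assume that $S$ has no nonzero constant section. As families with $b\le1$ are linear, we may also assume $2\le b\le d\le3$.

**Step 2. The second moment.** We claim that $T_{k,j}=0$ for $j>k$. If $b=d$, this follows from (4).

If $(d,b)=(3,2)$, fix a regular $\alpha_0$, and let $\kappa(w)$ be the constant basis vector on a generic line through it. By (4), the form $T_{k,j}(\alpha_0)[y]$ vanishes on $\kappa(w)^\perp$. The vector $\kappa(w)$ takes infinitely many directions, since otherwise one of them would be a constant section. The form therefore vanishes identically.

Thus $m_2(\alpha,\cdot)$ is a nonnegative polynomial of degree at most two on almost every translate of $S_0^\perp$. It follows that $T_{2,2}$ is positive semidefinite for $\psi\ge0$. Choose $\psi_n\ge0$ positive on the ball of radius $n$, and let $\Phi$ be a convergent positive combination of the resulting matrices $T_{2,2}$. A nonnegative affine function is constant, so

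$$\Phi(w)v=0\quad\Longrightarrow\quad m_2(w,\cdot)\text{ is invariant along }v.\tag{7}$$

The range $S'$ of $\Phi$ lies in $S$, and it is linear by Lemma 4. Let $r$ be its generic dimension. If $r=d$, we are done.

**Step 3. The case $r\le1$.** If $r=0$, then (7) and Lemma 3 make $S$ constant, contrary to Step 1.

If $r=1$, primitivity gives $\Phi(\alpha)=C\alpha\alpha^TC^T$ for some $C$. Let $\beta$ be a local section and let $v\perp S(\alpha)$. By (7) and Lemma 3, the bilinear form $v^T\partial_w\beta$ vanishes whenever $v^TCw$ does. It is therefore a multiple of $v^TCw$.

The range of $C$ is not contained in a generic $S(\alpha)$, because there are no constant sections. So on an open set there is a smooth linear functional $\lambda$ on $S(\alpha)$ with

$$\partial_w\beta\equiv\lambda(\beta)\,Cw\pmod{S(\alpha)},\qquad\lambda(C\alpha)=1.\tag{8}$$

Put $U=\ker\lambda$, of dimension $d-1\ge1$. For a section $\beta$ of $U$, (8) gives $\partial_w\beta\in S$. Applying (8) again, and using the symmetry of second derivatives,

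$$\lambda(\partial_w\beta)\,Cw'\equiv\lambda(\partial_{w'}\beta)\,Cw\pmod{S(\alpha)}.$$

If $w\mapsto Cw \bmod S(\alpha)$ has generic rank at least two, this forces $\lambda(\partial_w\beta)=0$ for all $w$. Then $U$ is constant, a contradiction.

So the differential of $S$ has rank one. Its kernel is the hyperplane $\{w:Cw\in S(\alpha)\}$, which contains $\alpha$ and depends only on $S(\alpha)$. The local level sets of $S$ are thus open pieces of hyperplanes. By rationality, there are infinitely many hyperplanes $H_0,H_1,\dots$, each containing regular points, on whose regular points $S$ takes distinct constant values.

For $i\ge1$, the intersection $H_0\cap H_i$ has no regular point. A proper algebraic subset of $H_0$ contains only finitely many hyperplanes of $H_0$. Hence infinitely many $H_i$ contain one subspace $L$ of codimension two.

For $l\in L$, the vectors $\omega$ and $\partial_l\omega$ are parallel on all these hyperplanes, and hence everywhere. Thus $S$ depends only on $\alpha$ modulo $L$, and the case $q=2$ shows that it is linear.

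**Step 4. The case $r=2$, $d=3$.** Let $\omega'$ be the primitive vector of $S'$, of degree $b'\in\{1,2\}$. For a section $\beta$, define $\iota(\beta)$ by

$$\omega'\wedge\beta=\iota(\beta)\,\omega.$$

This is polynomial when $\beta$ is. It suffices to find one linear section with $\iota(\beta)\ne0$.

Applying $\iota$ in each slot of $T_{k,j}$ gives a form $g$ of degree $k-j(b-b')$, with

$$g\,\omega^{\otimes j}=(\omega'\wedge\cdot)^{\otimes j}\,T_{k,j}.\tag{9}$$

At a generic $\alpha$, we have $g(\alpha)=T_{k,j}(\alpha)[y]$ for a vector $y$ that is not orthogonal to $S(\alpha)$. By Lemma 1 and Step 2, for every $\epsilon>0$ some such $g$ is nonzero with $1\le j\le k\le(1+\epsilon)j$. Since $b\ge2\ge b'$, it follows that

$$c:=1-(b-b')\in\{0,1\},\qquad\deg g\le(c+\epsilon)j.\tag{10}$$

Linear sections are the homogeneous polynomial sections for which $\iota(\beta)$ has degree $c$. Below, $\epsilon$ is taken sufficiently small.

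*Step 4a: $b'=1$.* Here $b=2$ and $c=0$. The values of $\omega'$ form a linear space of decomposable bivectors, so the planes $S'(\alpha)$ meet pairwise in nonzero vectors. As they have no common vector, they lie in a three-dimensional space $\Pi$, and $\omega'$ maps onto $\Lambda^2\Pi$.

Write $\omega=\omega'\wedge\beta$ with $\beta$ rational, and split $\beta$ along $\Pi$ and a complement. This gives

$$\omega=Q(\alpha)\,\pi+\omega'\wedge L\alpha,$$

where $\pi$ spans $\Lambda^3\Pi$ and $Q$ is quadratic. The map $L$ is linear because $\omega'$ is primitive.

If $Q$ vanishes on the subspace $\{\omega'=0\}$, then $Q\pi=\omega'\wedge L'\alpha$ for a linear $L'$. The vector $(L+L')\alpha$ is then the required section. Otherwise there is a point where $\omega'=0$ and $\omega\ne0$. By (9), $g$ vanishes there to order at least $j$, contradicting (10).

*Step 4b: $b'=2$.* The exterior product of two linear sections spanning $S'$ is now a constant multiple of $\omega'$. By Cramer's rule and primitivity, they freely generate the polynomial sections of $S'$.

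Work over $R=\mathbb C[\alpha]$; real sections are recovered by taking real and imaginary parts. Let $\mathcal M$ be the module of polynomial sections of $S$, and let $J=\iota(\mathcal M)$. There is an exact sequence

$$0\to R^2\to\mathcal M\to J\to0.$$

We need a nonzero form of degree $c$ in the homogeneous ideal $J$. We may assume $J\ne R$.

We use two standard facts (Bruns & Herzog, 1998, Proposition 1.2.9 and Theorem 1.3.3). First, in an exact sequence $0\to A\to B\to D\to0$ of finite modules over a Noetherian local ring,

$$\operatorname{depth}A\ge\min(\operatorname{depth}B,\operatorname{depth}D+1),\qquad \operatorname{depth}D\ge\min(\operatorname{depth}A-1,\operatorname{depth}B).$$

Second, a finite module of depth two over a two-dimensional regular local ring is free.

Where $\omega\ne0$, the contractions of $\omega$ span a three-dimensional space. The zero set $V$ of $J$ therefore lies in $\{\omega=0\}\cup\{\omega'=0\}$ and has codimension at least two. The module $\mathcal M$ is the kernel of the map $\beta\mapsto\omega\wedge\beta$ between free modules, so it has depth at least two at every prime of height at least two. At primes of height at least three, $J$ consequently has depth at least two, and $R/J$ has positive depth. Hence every associated prime $\mathfrak p$ of $R/J$ has height two.

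At such a prime, $\mathcal M_{\mathfrak p}$ is free. At each prime of height one, the localization of $\mathcal M$ is a direct summand of the ambient free module. The coefficients of $T_{k,j}$ in a basis of $\mathcal M_{\mathfrak p}$ thus have no poles in codimension one, and they belong to $R_{\mathfrak p}$. Therefore

$$g\in J_{\mathfrak p}^{\,j}.\tag{11}$$

In particular, $g$ has multiplicity at least $j$ at every point of $V$. By (10), $c=1$.

Also $J_{\mathfrak p}\not\subset\mathfrak p^2R_{\mathfrak p}$, for otherwise $\deg g\ge2j$. So $J_{\mathfrak p}=(z,z'^{\,n})$ for some regular parameters $z,z'$ and some $n\ge1$. Let $\nu$ be the monomial valuation giving $z$ and $z'$ the weights $n$ and $1$. Then $J_{\mathfrak p}=\{\nu\ge n\}$ and $\nu(g)\ge nj$. Every nonzero polynomial $u$ satisfies $\nu(u)\le n\deg u$.

It is enough to find a linear form $\ell$, independent of $\epsilon$, such that

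$$g=\ell^ag',\qquad\deg g'\le q\epsilon j.\tag{12}$$

Indeed, (12) gives $n\le(1+\epsilon)\nu(\ell)+nq\epsilon$. Letting $\epsilon\to0$ shows that $\ell\in J_{\mathfrak p}$ for every associated prime, and so $\ell\in J$.

Choose coordinates in which the last $q-h$ coordinate vectors lie in $V$ and form a basis of its span. Here $h\le2$. The multiplicity bound and (10) show that $g$ has degree at most $\epsilon j$ in each of $\alpha_{h+1},\dots,\alpha_q$. If $h=0$, this contradicts $\deg g\ge j$. If $h=1$, it gives (12) with $\ell=\alpha_1$.

If $h=2$, the only associated prime is $\mathfrak p=(\alpha_1,\alpha_2)$. When $n=1$, we have $J=\mathfrak p$ and are done. When $n\ge2$,

$$J_{\mathfrak p}\subset(\ell,\mathfrak p^2)R_{\mathfrak p},\qquad \ell=a_1\alpha_1+a_2\alpha_2,$$

where $a_1,a_2$ are coprime forms in the remaining variables. By (11), the part of $g$ of degree $m$ in $(\alpha_1,\alpha_2)$ is divisible by $\ell^{2j-m}$ over $\mathbb C(\alpha_3,\dots,\alpha_q)$. By Gauss's lemma, it is divisible in $R$.

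Since $m\le(1+\epsilon)j$, the form $g$ is divisible by $\ell^a$ for some $a\ge(1-\epsilon)j$. Now (10) forces $\deg\ell=1$ and $\deg g'\le2\epsilon j$. This proves (12) and completes the proof. ∎

### A.5. Proof of Theorem 3

First take $(p,q)=(5,3)$. Write $a=(a_1,a_2)$ and $\xi=(\xi_1,\xi_2)$, both in $\mathbb H^2$. The form (3) is $\|a\|^2$ times the squared distance from $\xi$ to $\{ca:c\in\mathbb H\}$. It is nonnegative and biquadratic, so the model is well defined and satisfies C2. Moreover, $S(\alpha)^\perp=\{x:B(\alpha,x)=0\}$.

The map $x\mapsto\xi$ identifies $\mathbb R^5$ with the subspace of $\mathbb H^2$ defined by

$$\lambda_l(\xi):=\xi_{1,l+1}-\xi_{2,l}=0,\qquad l=1,2,3,$$

where the second subscript numbers the real coordinates. For $\alpha\ne0$, this identifies $S(\alpha)^\perp$ with the kernel of the $3\times4$ matrix $F(\alpha)$ of the map $c\mapsto\{\lambda_l(ca)\}_l$.

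At $\alpha_3=0$, the rows of $F$ are the functionals $\alpha_1c_{l+1}-\alpha_2c_l$. Its maximal minors there include $\alpha_1^3$ and $-\alpha_2^3$. Hence $F$ has generic rank three, so $d=4$. Its maximal minors, being homogeneous, also have no common factor.

Suppose that $C\alpha\in S(\alpha)$ almost everywhere. Extend $x^TC\alpha$ to a bilinear form $h(\alpha,\xi)$ on $\mathbb R^3\times\mathbb H^2$. The functional $c\mapsto h(\alpha,ca)$ vanishes on $\ker F(\alpha)$. It therefore equals $\sum_l\rho_l(\alpha)\lambda_l(ca)$, with $\rho_l$ rational and homogeneous of degree one.

By Cramer's rule and the coprimality of the minors, the $\rho_l$ are linear. Subtracting $\sum_l\rho_l\lambda_l$ from $h$ does not change $C$, so we may assume $h(\alpha,ca)=0$ for all $\alpha$ and $c$.

Write $h=\operatorname{Re}\{\xi_1u_1(\alpha)+\xi_2u_2(\alpha)\}$, with $u_1,u_2$ linear and quaternion-valued. Then $a_1u_1+a_2u_2=0$. Setting $\alpha_3=0$ shows that

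$$u_1=\alpha_2g+\alpha_3g_1,\qquad u_2=-\alpha_1g+\alpha_3g_2$$

for some quaternions $g,g_1,g_2$. The coefficients of $\alpha_1\alpha_3$, $\alpha_2\alpha_3$ and $\alpha_3^2$ give

$$g_1=\mathbf jg,\qquad g_2=-\mathbf ig,\qquad(\mathbf{ij}-\mathbf{ji})g=0.$$

Thus $g=g_1=g_2=0$, and $C=0$. In particular, there is no nonzero constant section either.

For general $q\ge3$ and $4\le d<p$, use the conditional variance

$$\|\alpha\|^2\Big(1+\sum_{l=6}^{d+1}x_l^2\Big)+B(\alpha_1,\alpha_2,\alpha_3;\,x_1,\dots,x_5).$$

Its generic central subspace is the direct sum of the preceding one and $d-4$ coordinate axes. The first five coordinates of a linear section split into a linear section of the preceding family and multiples of its constant sections. They therefore vanish, and linear sections cannot span $S(\alpha)$. ∎
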